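# On the Complexity of Reactive Power and Storage Control on Linearized Microgrids

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This manuscript studies how much computation is needed to schedule batteries and inverters so that line losses plus energy cost are minimal. The setting is that of Cortés and Martínez: linearized power flow, lossless batteries, no line ratings, and voltage limits at nodes whose reactive power is unrestricted. We allow any topology and any lines whose ratios $R/X$ lie between two positive constants. For $m$ lines and $T$ time slots, we give a randomized centralized algorithm that reaches accuracy $\varepsilon$ in time $(mT)^{1+o(1)}$, up to factors polylogarithmic in $1/\varepsilon$ and in the data. We also prove that the exact optimizer can be found in strongly polynomial time. Finally, we add a power factor limit $|Q|\le\gamma|P|$, for networks with a common ratio, common voltage limits and an inverter at every node. The optimizer is unchanged if $\gamma\ge R/X$. Feasibility is strongly NP-hard if $0<\gamma<R/X$, and is as hard as linear programming with bounded variables if $\gamma=0$.

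KEY WORDS: Microgrid control, reactive power, battery scheduling, minimum-cost flow, strongly polynomial algorithms

## 1. INTRODUCTION

A feeder with many solar generators can use batteries to move energy in time and inverters to regulate voltage. A predictive controller has to plan both resources together, and has to plan again whenever the forecasts change. Batteries couple all time slots, while voltages couple all nodes. The cost of this computation therefore limits the size of the network and the length of the horizon.

With the exact power flow equations, the planning task is a multi-period *Optimal Power Flow* problem. Convex relaxations solve it under suitable conditions [2, 3, 4], but feasibility is NP-hard in general [5, 6]. The works [7, 8] use a linear model that is accurate near the nominal voltage. On this model, Cortés and Martínez [1] formulate the joint control of reactive power and storage as a quadratic program, and prove that a distributed dual method converges. Their example, with five time slots, uses $6\times10^4$ iterations, and they leave faster methods as an open direction.

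General methods for such programs are superlinear in the problem size. Interior point methods can exploit the time structure [9, 10], but the standard recursion has a cost per iteration that is cubic in the number of batteries. Small treewidth gives nearly linear time for linear programs [11], but a single feeder with $N$ batteries already has treewidth of order $\min\{N,T\}$. The exact methods of [12, 13] have operation counts that depend on the matrix entries, and hence on the impedances. Better bounds are known for single-commodity flows with *separable* costs: almost-linear time [14] and, for quadratic costs, strongly polynomial time [15]. The problem in [1] has two commodities, active and reactive power, tied together by the voltages. General two-commodity flow is as hard as linear programming [16].

Here, we show that the problem in [1] nevertheless admits both an almost-linear time algorithm (Theorem 3.1) and a strongly polynomial one (Theorem 4.1). To our knowledge, neither was known, even for radial networks. The common $R/X$ ratio assumed in [1] is replaced by upper and lower bounds on the ratios. Both results use the unrestricted reactive power of that model. For a common ratio, common voltage limits and an inverter at every node, Theorem 5.1 finds the exact power factor limit at which tractability is lost.

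Two facts drive the algorithms. First, in the coordinates given by battery powers and voltages, the curvature of the cost is within a constant factor of that of two independent network problems. Second, the errors produced by guessing the active constraints have only polynomially many orders of magnitude.

Several ingredients are borrowed. Voltage set points as controls and the active/reactive splitting are classical [17, 18]. Piecewise-linear models and iterative refinement appear in [19, 20]. Alternating projections with minimization over a face appears in [21, 22]. The bound on geometrically decreasing signed sums is due to Goemans, as reported in [23].

Section 2 states the problem. Sections 3 and 4 present the two algorithms, Section 5 treats power factor limits, and Section 6 concludes. Proofs are given in the appendices.

**Short List of Notations.**

- $\tau=\{1,\dots,T\}$: time slots
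- $\mathcal G$, $\mathcal M$: controlled nodes and load nodes
- $P(t)$, $Q(t)$: net active and reactive injections
- $v(t)$, $w(t)$: battery powers and voltage magnitude deviations at $\mathcal G$
- $\kappa$: a constant determined by the line ratios, defined in (4)

### 1.1. Preliminary notation

We write $j$ for the imaginary unit and $u^*$ for the conjugate transpose. The symbol $\preceq$ is the semidefinite order, and $|y|_S^2=y^*Sy$. Inequalities between vectors are entrywise. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and all intermediate numbers have polynomial bit length.

### 1.2. Notions of graph theory

Consider a connected graph with $k$ arbitrarily oriented edges. A *circulation* is an edge vector that conserves flow at every node. A *tension* is the vector of differences of a node potential. The two spaces are orthogonal complements.

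Every circulation or tension $z$ has a *conformal decomposition* $z=\sum_i\lambda_ic_i$ with at most $k$ terms. Here $\lambda_i>0$, the vector $c_i\in\{0,\pm1\}^k$ lies in the same space as $z$, and each nonzero entry of $c_i$ has the sign of the corresponding entry of $z$. It is obtained by removing cycles one at a time, or by slicing the potential into level sets.

For a graph on $\{0,\dots,N\}$ with weights $b_e>0$, let $A$ be the incidence matrix without the column of node $0$. The *grounded Laplacian* is $L=A^\top\mathrm{diag}(b)A$. For $\mathcal G\subseteq\{1,\dots,N\}$, let $W=(L^{-1})_{\mathcal{GG}}$. The Thomson and Dirichlet principles state that

$$
v^\top Wv=\min_{A^\top f=v}\sum_e \frac{f_e^2}{b_e},\qquad w^\top W^{-1}w=\min_{y_{\mathcal G}=w}|y|_L^2, \tag{1}
$$

where $v$ is extended by zero outside $\mathcal G$.

## 2. PROBLEM STATEMENT

Node $0$ is the connection to the main grid and has fixed voltage. The nodes $1,\dots,N$ are divided into a set $\mathcal G$ with inverters and a set $\mathcal M$ with given injections.

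### 2.1. Mathematical model of a microgrid

Let $u(t)\in\mathbb C^N$ be the per-unit deviation of the voltages from their nominal values, and let $Y$ be the admittance matrix without node $0$. The linearized power flow equations [7, 8] are

$$
Yu(t)=P(t)-jQ(t). \tag{2}
$$

Write $Y=G-jB$ with $G,B$ Hermitian. The line losses are $u(t)^*Gu(t)$, and the magnitude deviations at the controlled nodes are $w(t)=\operatorname{Re}u_{\mathcal G}(t)$.

***Assumption 2.1*** (Bounded ratios)
We are given a connected weighted graph on $\{0,\dots,N\}$, with $m$ edges and grounded Laplacian $L$, and numbers $\alpha\ge1$ and $0<\rho_-\le\rho_+$, such that

$$
L\preceq B\preceq\alpha L,\qquad \rho_-B\preceq G\preceq\rho_+B. \tag{3}
$$

The matrix $Y$ has $O(m)$ nonzero entries.

A single-phase network with impedances $R_e+jX_e$, $X_e>0$ and $R_e/X_e\in[\rho_-,\rho_+]$ satisfies (3) with $L=B$ and $\alpha=1$. The model of [1], with impedance angle $\theta\in(0,\pi/2)$, has $\rho_-=\rho_+=\cot\theta$. The parameter $\alpha$ leaves room for mutual coupling between conductors. Define

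$$
K=1+\alpha(1+\rho_+^2),\qquad \mu_-=\frac{2\rho_-}{K},\qquad \mu_+=2\rho_+K,\qquad \kappa=\frac{\mu_+}{\mu_-}. \tag{4}
$$

These constants do not depend on the topology, the horizon or the line lengths.

### 2.2. Mathematical model of a battery

At a node $l\in\mathcal G$ we have $P_l(t)=p_l(t)-v_l(t)$, where $p_l(t)$ is the forecast generation minus load. The charging power $v_l(t)$ satisfies

$$
\underline v_l(t)\le v_l(t)\le\overline v_l(t),\qquad 
\underline\xi_l(t)\le\xi_l(t)\triangleq\sum_{s\le t}v_l(s)\le\overline\xi_l(t). \tag{5}
$$

Constant limits give the lossless battery of [1], and zero limits give a node without a battery. Time-varying limits allow terminal conditions and charging deadlines.

### 2.3. The MICROGRID CONTROL PROBLEM

Given price vectors $c(t)$, the problem is

$$
\min_{v,\,Q_{\mathcal G}}\ J=\sum_{t\in\tau}\Big(u(t)^*Gu(t)+c(t)^\top v(t)\Big)
\quad\text{s.t. (2), (5), and }\ \underline w\le w(t)\le\overline w,\ t\in\tau. \tag{6}
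$$

All limits are finite, and we assume that (6) is feasible. Up to a positive factor and an additive constant in the cost, the convexified problem of [1] is a special case.

## 3. ALMOST-LINEAR TIME CONTROL ALGORITHM

We take $x=(v,w)$ as the decision variable. Its feasible set $\mathcal C$ is the product of the set (5) and the voltage box. We measure distances by

$$
\|x\|^2=x^\top Dx\triangleq\sum_{t\in\tau}\Big(v(t)^\top Wv(t)+w(t)^\top W^{-1}w(t)\Big).
$$

***Lemma 3.1*** (Curvature of the cost)
Under Assumption 2.1, the map $(v,Q_{\mathcal G})\mapsto(v,w)$ is an affine bijection. The Hessian $H$ of $J$ with respect to $x$ satisfies $\mu_-D\preceq H\preceq\mu_+D$.

In particular, (6) has a unique optimizer $x^\star$. Both $\mathcal C$ and the norm can be represented on graphs.

***Definition 3.1*** (Storage and voltage graphs)
Take $T$ copies of the graph in Assumption 2.1, sharing node $0$, and call their other nodes $(l,t)$.

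- The *storage graph* adds nodes $[l,t]$ for $l\in\mathcal G$, with edges $(l,t)\to[l,t]$ and $[l,t]\to[l,t+1]$. Here $[l,T+1]$ means node $0$.
- The *voltage graph* instead adds the edges $0\to(l,t)$ for $l\in\mathcal G$.

Let $Z\subseteq\mathbb R^n$ be the space of pairs formed by a circulation on the storage graph and a tension on the voltage graph. Note that $n\le5mT$.

For $z\in Z$, the three kinds of added edges carry vectors $v$, $\xi$ and $w$, and flow conservation makes $\xi$ the running sum of $v$. We call these the *bounded coordinates* and write $x[z]=(v,w)$. The remaining coordinates, indexed by $\mathcal I$, belong to copies of lines. A copy of line $e$ has weight $d_i=1/b_e$ in the storage graph and $d_i=b_e$ in the voltage graph. By (1), for every $\Delta$,

$$
\|\Delta\|^2=\min\Big\{\sum_{i\in\mathcal I}d_iz_i^2\ :\ z\in Z,\ x[z]=\Delta\Big\}. \tag{7}
$$

Fix a resolution $\eta>0$ and a range $\bar r=2^k\eta$, with $k\in\mathbb N$. Let $\varphi$ be the piecewise-linear interpolant of $s^2$ on $[-\bar r,\bar r]$ at the points $0,\pm\eta,\pm2\eta,\pm4\eta,\dots,\pm\bar r$.

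---
**Algorithm 1:** The FLOW DESCENT ALGORITHM

Start from $x\in\mathcal C$ with entries in $\eta\mathbb Z$, and repeat:

1. Compute $\nabla J(x)$ to within $\eta/2$ in each entry.
2. Form the separable function
$$F_x(z)=\nabla J(x)^\top x[z]+\frac{\mu_+}{2}\sum_{i\in\mathcal I}d_i\varphi(z_i),$$
using the computed gradient and rounding every slope to the nearest multiple of $\eta$.
3. Find a minimizer over $z\in Z$ with $x+x[z]\in\mathcal C$ that has entries in $\eta\mathbb Z$. Set $x\leftarrow x+x[z]$.

---

Step 3 splits into a linear minimum-cost flow problem on the storage graph and the dual of one on the voltage graph.

***Theorem 3.1*** (Almost-linear time)
Let Assumption 2.1 hold. Suppose that all data, including $\alpha$ and $\rho_\pm$, are multiples of $1/U$ of magnitude at most $U$, for an integer $U\ge2$. Let $0<\varepsilon<1$ and $\ell=\log(mTU/\varepsilon)$. For suitable $\eta$ and $\bar r$, every iterate of Algorithm 1 is feasible, and after $O(\kappa\ell)$ iterations

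$$
J(x)-J(x^\star)\le\varepsilon,\qquad \|x-x^\star\|_\infty\le\varepsilon .
$$

With high probability, these iterations are carried out in total time

$$
\kappa^2\,(mT)^{1+o(1)}\,\ell^{O(1)}.
$$

The optimal reactive injections are obtained to accuracy $\varepsilon$ within the same bound.

The proof is in Appendix B. For sparse networks the forecasts alone contain on the order of $mT$ numbers, so the exponent is optimal.

## 4. EXACT COMPUTATION OF THE OPTIMIZER

Let $\Pi$ be the projection onto $\mathcal C$ in the norm $\|\cdot\|$, and let

$$
\Gamma(x)=x-\mu_+^{-1}D^{-1}\nabla J(x).
$$

For $x\in\mathcal C$, let $\mathcal A(x)$ be the affine space on which all limits that are tight at $x$ hold with equality. Let $x^\sharp$ minimize $J$ over $\mathcal A(x)$. This point solves a linear system and need not be feasible.

---
**Algorithm 2:** The EXACT CONTROL ALGORITHM

Start from $x=0$. While $x\ne\Pi(\Gamma(x))$, perform the following *round*:

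1. Apply $x\leftarrow\Pi(\Gamma(x))$ a total of $k_0=1+\lceil\kappa\rceil\lceil\log_2(24\kappa^3n^2)\rceil$ times.
2. Set $x\leftarrow x^\sharp$.

---

Each round reduces the error by a large factor. The next lemma limits how often this can happen before the error is zero.

***Lemma 4.1*** (Possible sizes of the error)
Let Assumption 2.1 hold and put $\Lambda=2\kappa n$. There is a vector $\zeta\in\mathbb R^{3n}$, depending only on the instance, with the following property. For every $x\in\mathcal C$ with $x^\sharp\ne x^\star$, there are $\sigma\in\{0,\pm1\}^{3n}$ and $a\in\{b_e^{1/2},b_e^{-1/2}\}_e$ such that

$$
\Lambda^{-1}a\,\sigma^\top\zeta\ \le\ \|x^\sharp-x^\star\|\ \le\ \Lambda\,a\,\sigma^\top\zeta .
$$

***Theorem 4.1*** (Strongly polynomial time)
Let Assumption 2.1 hold and let the data be rational. Algorithm 2 stops at $x^\star$ after $O(mn\log n)$ rounds. It uses $\kappa\log\kappa\cdot n^{O(1)}$ arithmetic operations and comparisons, on numbers whose bit length is polynomial in $\kappa$ and the input length. Hence it is strongly polynomial on every family of instances in which $\kappa$ is bounded by a polynomial in $mT$.

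Both statements are proved in Appendix C. No nondegeneracy is assumed. The operation bound does not depend on loads, prices, capacities, voltage limits or line lengths.

## 5. POWER FACTOR LIMITS AND DISCUSSION

We now ask how much reactive power the preceding results need. Add to (6) the constraint

$$
|Q_l(t)|\le\gamma\,|P_l(t)|,\qquad l\in\mathcal G,\ t\in\tau. \tag{8}
$$

***Theorem 5.1*** (Threshold at $\gamma=R/X$)
Fix rational numbers $\rho>0$ and $\gamma\ge0$. Consider single-phase networks with $R_e/X_e=\rho$ on every line, $\mathcal M=\emptyset$, and the same voltage limits $\underline w\le0\le\overline w$ at all nodes.

1. If $\gamma\ge\rho$, the optimizer of (6) satisfies (8). Thus Algorithm 1 approximates the constrained optimizer, and Algorithm 2 finds it exactly.
2. If $0<\gamma<\rho$, deciding feasibility of (6) with (8) is strongly NP-hard for $T=2$. It is NP-hard for $T=2$ on trees.
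3. If $0\le\gamma<\rho$, feasibility of a rational system $Cy=r$, $-\mathbf 1\le y\le\mathbf 1$, reduces to feasibility of (6) with (8). The instance has $T=1$ and a number of lines linear in the number of nonzero entries of $C$. This remains true if (8) is imposed only at nodes without batteries, in which case the problem is convex.

The proof is in Appendix D. The rule $Q=-(R/X)P$ is a known way to cancel voltage deviations [24]. Part 1 says that the optimizer never needs more reactive power than this rule does. Parts 2 and 3 say that any smaller allowance changes the complexity of the problem.

***Remark 5.1*** (Dependence on the ratios)
If the factor $\kappa^2$ in Theorem 3.1 could be replaced by a power of $\log\kappa$, every feasible integer system as in part 3 could be solved to residual $\varepsilon$ in almost-linear time, up to factors polylogarithmic in $1/\varepsilon$ and the data. This is also shown in Appendix D.

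## 6. CONCLUSIONS AND FUTURE WORK

For bounded $R/X$ ratios, the linearized control problem of [1] can be solved to high accuracy in almost-linear time and exactly in strongly polynomial time. In the uniform setting of Section 5, the power factor allowance that preserves this is exactly $R/X$.

Both algorithms are centralized. The almost-linear bound relies on a flow algorithm of mainly theoretical interest, although Algorithm 1 can use any minimum-cost flow solver. Charging losses, line ratings and the nonlinear power flow equations are not covered, and remain for future work.

## APPENDIX

## A. AUXILIARY RESULTS

***Lemma A.1*** (Known algorithms)

(a) [14] On a graph with $k$ edges and integer data bounded by $U'$, an integral minimum-cost flow can be found with high probability in time $k^{1+o(1)}\log^2U'$.

(b) [25] With integer lengths bounded by $U'$ and no negative cycle, single-source distances can be found with high probability in time $k\log^{O(1)}(kU')$.

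(c) [26] A positive definite, symmetric, diagonally dominant system with $k$ nonzero entries can be solved to relative error $\varepsilon$, in the norm of its matrix, in randomized time $k\log^{O(1)}k\cdot\log(1/\varepsilon)$. The precision needed is polylogarithmic in $k$, $1/\varepsilon$ and the condition number.

(d) [15] A capacitated minimum-cost flow problem with edge costs $a_ef_e^2+c_ef_e$, $a_e\ge0$, can be solved exactly in strongly polynomial time.

*Proof of Lemma 3.1*
Let $u=y+j\phi$ with $y,\phi$ real, let $Yu=P-jQ$, and put $E=u^*Bu$. Taking imaginary parts in $u^*Yu$ gives

$$
E=y^\top Q+\phi^\top P. \tag{9}
$$

By (3), $Y^*B^{-1}Y=GB^{-1}G+B\preceq(1+\rho_+^2)B$ and $L^{-1}\preceq\alpha B^{-1}$. Therefore

$$
|y|_L^2+|\phi|_L^2+|P|_{L^{-1}}^2+|Q|_{L^{-1}}^2\le KE. \tag{10}
$$

Now let $u$ be the difference of two solutions of (2) in one slot, so that $P$ and $Q$ vanish on $\mathcal M$. Put $w=y_{\mathcal G}$, and let $\tilde y$ attain the second minimum in (1). Define

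$$
\nu^2=P_{\mathcal G}^\top WP_{\mathcal G}+w^\top W^{-1}w=|P|_{L^{-1}}^2+|\tilde y|_L^2 .
$$

Since $|\tilde y|_L\le|y|_L$, (10) gives $\nu^2\le KE$. Since $y^\top Q=\tilde y^\top Q$, (9), (10) and the Cauchy–Schwarz inequality give $E\le\nu\sqrt{KE}$. Hence

$$
\nu^2/K\le E\le K\nu^2 .
$$

The matrix $Y$ is invertible because $B$ is positive definite. The last display shows that the linear map $(P_{\mathcal G},Q_{\mathcal G})\mapsto(P_{\mathcal G},w)$ is injective, so it is bijective. Finally, $\frac12\Delta^\top H\Delta$ is the sum over the slots of $u^*Gu$, and $\rho_-E\le u^*Gu\le\rho_+E$. □

***Lemma A.2*** (Piecewise-linear costs)
Let each edge of a graph have a convex piecewise-linear cost on a bounded interval containing $0$. Suppose there are $k$ edges and pieces in total, and that all endpoints, breakpoints and slopes are integers bounded by $U'$. Then an integral minimum-cost circulation and an integral minimum-cost tension can be found with high probability in time $k^{1+o(1)}\log^{O(1)}U'$.

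*Proof*
For circulations, replace each piece by a parallel edge and use Lemma A.1(a).

The dual of the tension problem minimizes the sum of the conjugate costs over circulations. These costs are again piecewise linear with integer data. Some optimal circulation has every edge outside a spanning forest at a breakpoint or at zero, so its entries are at most $kU'$. We can therefore compute an optimal circulation $f$ by the first case.

A tension is optimal exactly when each entry lies in the subdifferential of the conjugate cost at $f_e$. This is a feasible system of difference constraints with integer bounds, which Lemma A.1(b) solves. □

In the next lemma and in Appendix B, "poly" denotes a quantity bounded by $(mTU)^{O(1)}$.

***Lemma A.3*** (Gradient evaluation)
Under the hypotheses of Theorem 3.1, for $x\in\mathcal C$, the vectors $\nabla J(x)$ and $Q_{\mathcal G}$ are bounded by poly. They can be computed to accuracy $\eta$ in randomized time $\kappa\,mT\log^{O(1)}(mTU/\eta)$.

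*Proof*
In each slot, (2) reads $Q+jP=(B+jG)(y+j\phi)$. The unknowns $(y_{\mathcal M},\phi)$ are determined by the equations for $(Q_{\mathcal M},P)$. The matrix $\mathcal K$ of this system is a principal submatrix of the real form of $B+jG$.

Put $\mathcal L=\mathrm{diag}(L_{\mathcal{MM}},L)$. By (3), $\mathcal L^{-1/2}\mathcal K\mathcal L^{-1/2}$ has symmetric part at least $I$ and norm at most $\alpha\sqrt{1+\rho_+^2}\le K$. Thus, for any right-hand side $g$, the iteration

$$
\omega\leftarrow\omega+K^{-2}\mathcal L^{-1}(g-\mathcal K\omega)
$$

contracts by the factor $\sqrt{1-K^{-2}}$ in the norm $|\cdot|_{\mathcal L}$. The same holds for $\mathcal K^\top$.

Each step is carried out by Lemma A.1(c). By contraction, the errors of the individual steps are amplified by a total factor of at most $2K^2\le2\kappa$. The gradient needs one solve with $\mathcal K$, one with $\mathcal K^\top$, and sparse products. The eigenvalues of $L$ lie between $1/\mathrm{poly}$ and poly, which gives the size bounds and converts the errors to entrywise errors. □

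## B. PROOF OF THEOREM 3.1

Choose $\eta$ so that $1/(U\eta)$ is a power of two, and choose $\bar r\in[4NU,8NU]$. A starting point on the grid is found in linear time: for each battery, propagate the interval of reachable values of $\xi_l(t)$ forward, and then select values backward.

By Lemma A.2, after scaling, step 3 has a minimizer on the grid. Hence all iterates lie on the grid and in $\mathcal C$. Every admissible $z$ has entries at most $\bar r$ in magnitude, so the errors in the slopes change $F_x(z)$ by at most $n\bar r\eta$. Below, $F_x$ denotes the function with exact slopes.

On $[-\bar r,\bar r]$ we have

$$
s^2\le\varphi(s)\le2s^2+\eta^2. \tag{11}
$$

By Lemma 3.1, (7) and the left inequality in (11), every admissible $z$ satisfies

$$
J(x+x[z])-J(x)\le F_x(z). \tag{12}
$$

Let $\delta=J(x)-J(x^\star)$ and $\Delta=x^\star-x$, and let $z^\circ$ attain the minimum in (7). Its line flows are electrical flows, so they are acyclic and at most $2NU$ in magnitude. Its tensions are at most $4U$ by the maximum principle. Thus $\lambda z^\circ$ is admissible for $0\le\lambda\le1$.

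Lemma 3.1 gives $\nabla J(x)^\top\Delta\le-\delta-\frac{\mu_-}{2}\|\Delta\|^2$. With $\lambda=1/(2\kappa)$, the right inequality in (11) then gives

$$
F_x(\lambda z^\circ)\le-\lambda\delta-\frac{\lambda\mu_-}{2}\|\Delta\|^2+\mu_+\lambda^2\|\Delta\|^2+\frac{\mu_+\eta^2}{2}\sum_id_i
=-\frac{\delta}{2\kappa}+\frac{\mu_+\eta^2}{2}\sum_id_i .
$$

The computed $z$ minimizes $F_x$ up to $2n\bar r\eta$. By (12), the next gap satisfies

$$
\delta^+\le\Big(1-\frac1{2\kappa}\Big)\delta+\eta\cdot\mathrm{poly}.
$$

The initial gap and $\kappa$ are at most poly. Given $\varepsilon'>0$, take $\eta=\varepsilon'/\mathrm{poly}$. Then the gap is at most $\varepsilon'$ after $O(\kappa\log(\mathrm{poly}/\varepsilon'))$ iterations.

Since $x$ is feasible, $\frac{\mu_-}{2}\|x-x^\star\|^2\le\delta$. The eigenvalues of $D$ are at least $1/\mathrm{poly}$, and $Q_{\mathcal G}$ is an affine function of $x$ with coefficients at most poly. The choice $\varepsilon'=\varepsilon^2/\mathrm{poly}$ therefore gives all the accuracy claims.

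Finally, $\log(\bar r/\eta)=O(\ell)$, so step 3 has $O(n\ell)$ pieces and integers of $O(\ell)$ bits. Lemmas A.2 and A.3 give the running time. □

## C. PROOF OF THEOREM 4.1

*Proof of Lemma 4.1*
Let $\mathcal A=\mathcal A(x)$, let $V$ be its direction space, and let $g=\nabla J(x^\star)$. Write $x^\sharp-x^\star=e_0+e_1$, where $e_1\in V$ and $e_0$ is $H$-orthogonal to $V$. Then $|e_0|_H$ is the $H$-distance from $x^\star$ to $\mathcal A$, and $e_1$ minimizes $g^\top\Delta+\frac12|\Delta|_H^2$ over $V$. Consequently

$$
|x^\sharp-x^\star|_H^2=\min_{x'\in\mathcal A}|x'-x^\star|_H^2+\max_{\Delta\in V,\ |\Delta|_H\le1}(g^\top\Delta)^2 .
$$

Define

$$
s_1=\min_{x'\in\mathcal A}\|x'-x^\star\|,\qquad s_2=\max_{\Delta\in V,\ \|\Delta\|\le1}\frac{g^\top\Delta}{\mu_+},\qquad s=\max\{s_1,s_2\}.
$$

By Lemma 3.1, $s_1^2/\kappa+s_2^2\le\|x^\sharp-x^\star\|^2\le\kappa s_1^2+\kappa^2s_2^2$. Hence $s>0$ and

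$$
s/\kappa\le\|x^\sharp-x^\star\|\le2\kappa s. \tag{13}
$$

Next, we express $s_1$ and $s_2$ on the graphs. Let $S$ be the set of bounded coordinates that are tight at $x$. Let $\hat g\in\mathbb R^n$ equal $g/\mu_+$ on the coordinates $(v,w)$ and zero elsewhere. By (7),

$$
s_2=\max\Big\{\hat g^\top z:\ z\in Z,\ z_S=0,\ \sum_{\mathcal I}d_iz_i^2\le1\Big\}. \tag{14}
$$

For $i\in S$, let $r_i$ be the tight limit minus the value of coordinate $i$ at $x^\star$. Set $r_i=0$ for $i\notin S$. By (7), $s_1^2$ is the minimum of $\sum_{\mathcal I}d_iz_i^2$ over $z\in Z$ with $z_S=r_S$. Its dual form is

$$
s_1=\max\Big\{r^\top h:\ h\in Z^\perp,\ h_i=0\text{ for }i\notin S\cup\mathcal I,\ \sum_{\mathcal I}\frac{h_i^2}{d_i}\le1\Big\}. \tag{15}
$$

Indeed, for such $h$ and $z$ we have $r^\top h=-\sum_{\mathcal I}h_iz_i$, so the maximum is at most $s_1$. At an optimal $z$, the Lagrange conditions supply $h\in Z^\perp$, supported on $S\cup\mathcal I$, with $h_i=-d_iz_i$ on $\mathcal I$. After scaling, this $h$ gives equality.

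Thus, in either case,

$$
s=\max\{q^\top z:\ z\in Z',\ |z|_\omega\le1\},\qquad |z|_\omega^2=\sum_{\mathcal I}\omega_iz_i^2 .
$$

Here $q\in\{\hat g,r\}$, every $\omega_i$ equals some $b_e^{\pm1}$, and $Z'$ consists of the vectors in $Z$, or in $Z^\perp$, that vanish on certain coordinates.

Both $Z$ and $Z^\perp$ are products of a circulation space and a tension space. A maximizer $z$ therefore has a conformal decomposition with at most $n$ terms. Conformality implies that each term $\lambda c$ lies in $Z'$ and satisfies $\lambda|c|_\omega\le1$.

Some term has $\lambda q^\top c\ge s/n$. Also, $q^\top c\le s|c|_\omega$ by the definition of $s$, so $|c|_\omega>0$. It follows that

$$
s/n\le q^\top c/|c|_\omega\le s.
$$

Let $\omega_i$ be the largest weight on the support of $c$, and put $a=\omega_i^{-1/2}$. Since $1\le a|c|_\omega\le\sqrt n$,

$$
s/n\le a\,q^\top c\le\sqrt n\,s. \tag{16}
$$

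Let $\zeta$ list the entries of $\hat g$, the lower limits minus their coordinates at $x^\star$, and the upper limits minus their coordinates at $x^\star$, padded with zeros. This vector does not depend on $x$, and $q^\top c=\sigma^\top\zeta$ for some $\sigma\in\{0,\pm1\}^{3n}$. Combining (13) and (16) proves the lemma. □

**Progress in one round.** By Lemma 3.1, $\Gamma$ contracts by the factor $1-1/\kappa$ in $\|\cdot\|$. So does $\Pi\circ\Gamma$, and its unique fixed point is $x^\star$. This justifies the stopping test.

Let $x_+=\Pi(\Gamma(x))$, and let $\Pi'$ be the projection onto $\mathcal A(x_+)$. A neighborhood of $x_+$ in $\mathcal A(x_+)$ lies in $\mathcal C$, so $x_+=\Pi'(\Gamma(x))$. The map $\Pi'\circ\Gamma$ has the same contraction factor, and its fixed point is $x_+^\sharp$. Therefore

$$
\|x_+^\sharp-x\|\le\kappa\|x_+-x\|\le2\kappa\|x-x^\star\|,
$$

and $\|x_+^\sharp-x^\star\|\le3\kappa\|x-x^\star\|$. Apply this to the last projection in a round. The whole round multiplies the distance to $x^\star$ by at most

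$$
3\kappa(1-1/\kappa)^{k_0-1}\le\frac{1}{2\Lambda^2}. \tag{17}
$$

**Number of rounds.** Label each round that does not end at $x^\star$ with a pair $(a,\sigma)$ from Lemma 4.1. Suppose that $k$ rounds have the same $a$, with vectors $\sigma_1,\dots,\sigma_k$ in chronological order. By (17),

$$
0<\sigma_{i+1}^\top\zeta\le\tfrac12\,\sigma_i^\top\zeta .
$$

The $2^k$ subset sums of these numbers are distinct. Hence so are the subset sums of the vectors $\sigma_i$, which lie in $\{-k,\dots,k\}^{3n}$. Thus $2^k\le(2k+1)^{3n}$, and $k=O(n\log n)$. There are at most $2m$ values of $a$, so there are $O(mn\log n)$ rounds.

**Cost of a round.** The projection of a point $(v',w')$ splits into two parts. By (7), the battery part is a circulation problem on the storage graph with shifted limits and separable quadratic costs.

In each slot, the voltage part is $w=w'-W\nu$, where $\nu$ minimizes

$$
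\tfrac12\nu^\top W\nu+\sum_{l\in\mathcal G}\max\{(\overline w_l-w'_l)\nu_l,\ (\underline w_l-w'_l)\nu_l\}.
$$

Indeed, the optimality condition for $\nu$ says that $w$ lies in the box and that $W^{-1}(w'-w)$ is normal to the box at $w$. By (1), this is also a separable quadratic flow problem, with two opposite edges of linear cost at each $l\in\mathcal G$.

In both problems the injections have explicit bounds and the optimal line flows are acyclic, so finite capacities can be supplied. Lemma A.1(d) applies. All other operations are matrix products and linear systems of size $O(n)$, which are strongly polynomial. Since $k_0=O(\kappa\log(\kappa n))$, the operation count follows.

**Bit lengths.** Each $x^\sharp$ solves a linear system formed from the input, so its length is polynomial regardless of earlier rounds. Each projection step applies an affine map $\Pi'\circ\Gamma$ whose coefficients have polynomial length. Over a common denominator, one such step adds only a polynomial number of bits, and a round has $k_0$ steps. □

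## D. PROOF OF THEOREM 5.1

Let $L_X$ be the grounded Laplacian with weights $1/X_e$. Then $Y=L_X/(\rho+j)$, and in each slot

$$
L_Xw=\rho P+Q,\qquad u^*Gu=\rho\big(P^\top L_X^{-1}P+Q^\top L_X^{-1}Q\big). \tag{18}
$$

**Part 1.** The argument is a discrete form of the Lewy–Stampacchia inequality for obstacle problems. With $P$ fixed, the gradient of the losses with respect to $w$ is $2\rho Q$. At the optimizer, $Q_l<0$ therefore implies $w_l=\overline w$. No node has a higher voltage, including node $0$, so $(L_Xw)_l\ge0$. By (18), $|Q_l|\le\rho P_l$. The case $Q_l>0$ is symmetric.

**Part 2.** Let $C$ be a nonnegative integer matrix with positive row sums $a_i$ and positive column sums $\beta_k$. We ask whether $C\sigma=0$ for some vector $\sigma$ with entries $\pm1$. With one row this is PARTITION [27]. When every row sums to four it is monotone 2-in-4 satisfiability [28]. Both are NP-complete.

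Create a node $i$ for each row and nodes $k',k''$ for each column. Join $i$ to $0$ with weight $1$, join $i$ to $k'$ with weight $C_{ik}$ when this is positive, and join $k'$ to $k''$ with weight $\beta_k$. For one row, the network is a tree. Take $T=2$ and voltage limits $\pm h$, where $h=4\rho$. Scaling all powers and energies gives any other symmetric band.

The nodes $i$ and $k'$ have no battery. In both slots,

$$
P_i=\frac{h+(2\rho+3\gamma)a_i}{\rho-\gamma},\qquad P_{k'}=-2\beta_k .
$$

Node $k''$ generates $0$ in the first slot and $\beta_k$ in the second. Its battery is half full, with capacity and power rating $2\beta_k$. Its injections thus satisfy

$$
P(1)\ge-\beta_k,\qquad P(2)\ge-\beta_k,\qquad P(1)+P(2)\ge0,
$$

and both pairs $\pm(\beta_k,-\beta_k)$ are attainable.

Put $\psi(P)=\rho P-\gamma|P|$. By (8) and (18), $(L_Xw)_l\ge\psi(P_l)$ at every node. At $k''$, at most one of the two injections is negative. Writing $P^-=\max\{-P,0\}$, we get

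$$
\psi(P(1))+\psi(P(2))=(\rho-\gamma)\big(P(1)+P(2)\big)-2\gamma\big(P(1)^-+P(2)^-\big)\ge-2\gamma\beta_k. \tag{19}
$$

Since $0<\gamma<\rho$, equality holds only at $\pm(\beta_k,-\beta_k)$.

Define $w^\circ_i=h$, $w^\circ_{k'}=h-2\rho-3\gamma$ and $w^\circ_{k''}=h-2\rho-4\gamma$. Direct substitution shows that $(L_Xw^\circ)_l$ equals $\psi(P_l)$ at the nodes $i$ and $k'$, and equals $-\gamma\beta_k$ at $k''$. Every feasible schedule therefore satisfies

$$
L_X\big(w(1)+w(2)-2w^\circ\big)\ge0 .
$$

The entries of this vector sum to $\sum_i(w_i(1)+w_i(2)-2h)$, which is at most zero. So every entry vanishes, $w_i(t)=h$ at all row nodes, $(L_Xw)_l=\psi(P_l)$ in both slots, and (19) is an equality.

Write $P_{k''}(1)=\sigma_k\beta_k$ with $\sigma_k=\pm1$, and let $y=w(1)-w^\circ$. Then $y$ vanishes at the row nodes, while $L_Xy$ equals $\rho\sigma_k\beta_k$ at $k''$ and zero elsewhere. The equations at $k'$ and $k''$ give

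$$
y_{k'}=\rho\sigma_k,\qquad y_{k''}=2\rho\sigma_k .
$$

The equations at the row nodes then give $C\sigma=0$.

Conversely, suppose $C\sigma=0$, and define $y$ by these formulas. Take $P_{k''}(1)=-P_{k''}(2)=\sigma_k\beta_k$ and $Q=-\gamma|P|$ everywhere. The voltages in the two slots are $w^\circ\pm y$, and they lie in $[h-4\rho-4\gamma,\,h]\subseteq[-h,h]$. The schedule is feasible. In the 2-in-4 case all numbers are polynomially bounded, which gives strong NP-hardness.

**Part 3.** We may assume $C\ge0$: add variables $y'_k$ and equations $y_k+y'_k=0$, and use $y'_k$ in place of $-y_k$. We may also assume that $a_i,\beta_k>0$ and $|r_i|\le a_i$, since other rows and columns are removable or show infeasibility at once.

Create a node $k$ for each variable, joined to $0$ with weight $1$. It has no generation or load, and its battery can charge or discharge $(1+2\beta_k)/\rho$. For each row create two nodes $i^+,i^-$ without batteries, each joined to $k$ with weight $C_{ik}$ when this is positive. Set

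$$
P_{i^\pm}=\frac{\pm a_i-r_i}{\rho-\gamma},
$$

and take voltage limits $\pm1$.

Let $y$ be the vector of voltages at the variable nodes. By (8) and (18),

$$
a_iw_{i^+}-(Cy)_i\ge a_i-r_i,\qquad a_iw_{i^-}-(Cy)_i\le-a_i-r_i. \tag{20}
$$

Since $|w_{i^\pm}|\le1$, this forces $Cy=r$.

Conversely, given a solution $y$, set $w_{i^\pm}=\pm1$, $Q_{i^\pm}=-\gamma P_{i^\pm}$, $Q_k=0$ and $P_k=(1+2\beta_k)y_k/\rho$. These values satisfy (8), (18) and all limits. The first direction used (8) only at nodes without batteries. □

**Proof of Remark 5.1.** Take the instance of part 3 with $\gamma=0$ and zero prices, and drop (8). If the linear system is feasible, the point just constructed has $Q=0$ and cost $w^\top L_Xw/\rho$, with $\|w\|_\infty\le1$. By (18), the optimizer has $\|Q\|_\infty\le C_0/\rho$, where $C_0$ is polynomial in the dimensions and entries of $C$ and does not depend on $\rho$.

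The relations (20) now hold up to an error $\|Q\|_\infty$, so $\|Cy-r\|_\infty\le C_0/\rho$. Choose $\rho=\lceil2C_0/\varepsilon\rceil$. Then $\log\kappa=O(\log(C_0/\varepsilon))$, and approximating the optimizer within $\varepsilon/(2\max_ia_i)$ gives residual at most $\varepsilon$. □

## REFERENCES

1. A. Cortés and S. Martínez, "On distributed reactive power and storage control on microgrids," *International Journal of Robust and Nonlinear Control*, 2016.
2. J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, 2012.
3. D. Gayme and U. Topcu, "Optimal power flow with large-scale storage integration," *IEEE Transactions on Power Systems*, vol. 28, 2013.
4. S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Transactions on Control of Network Systems*, vol. 1, 2014.
5. K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Transactions on Power Systems*, vol. 31, 2016.
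6. D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, vol. 47, 2019.
7. S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "Distributed reactive power feedback control for voltage regulation and loss minimization," *IEEE Transactions on Automatic Control*, vol. 60, 2015.
8. S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Transactions on Power Systems*, vol. 31, 2016.
9. C. V. Rao, S. J. Wright, and J. B. Rawlings, "Application of interior-point methods to model predictive control," *Journal of Optimization Theory and Applications*, vol. 99, 1998.
10. D. Kourounis, A. Fuchs, and O. Schenk, "Toward the next generation of multiperiod optimal power flow solvers," *IEEE Transactions on Power Systems*, vol. 33, 2018.
11. S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth," in *ACM Symp. on Theory of Computing*, 2021.
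12. É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research*, vol. 34, 1986.
13. F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm," *Mathematical Programming*, vol. 46, 1990.
14. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," in *IEEE Symp. on Foundations of Computer Science*, 2022.
15. L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM Journal on Computing*, vol. 45, 2016.
16. M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is as hard as linear programming," in *Int. Colloquium on Automata, Languages, and Programming*, 2022.
17. H. W. Dommel and W. F. Tinney, "Optimal power flow solutions," *IEEE Transactions on Power Apparatus and Systems*, vol. 87, 1968.
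18. R. R. Shoults and D. T. Sun, "Optimal power flow based upon P-Q decomposition," *IEEE Transactions on Power Apparatus and Systems*, vol. 101, 1982.
19. D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM*, vol. 37, 1990.
20. D. Adil, R. Kyng, R. Peng, and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," in *ACM-SIAM Symp. on Discrete Algorithms*, 2019.
21. J. J. Moré and G. Toraldo, "On the solution of large quadratic programming problems with bound constraints," *SIAM Journal on Optimization*, vol. 1, 1991.
22. S. Fujishige, T. Kitahara, and L. A. Végh, "An update-and-stabilize framework for the minimum-norm-point problem," in *Integer Programming and Combinatorial Optimization*, 2023.
23. T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, Kluwer, 1998.
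24. K. Turitsyn, P. Šulc, S. Backhaus, and M. Chertkov, "Options for control of reactive power by distributed photovoltaic generators," *Proceedings of the IEEE*, vol. 99, 2011.
25. A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," in *IEEE Symp. on Foundations of Computer Science*, 2022.
26. D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM Journal on Matrix Analysis and Applications*, vol. 35, 2014.
27. R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.
28. T. J. Schaefer, "The complexity of satisfiability problems," in *ACM Symp. on Theory of Computing*, 1978.
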